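\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\wt}{\widetilde}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\title{Gaussian Cancellation for Identifiability of\\
Latent Class Mixed Model Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classes of a Latent Class Mixed Model Variational Autoencoder (LCMM-VAE) can be interpreted only if the law of the data determines them. \citet{Letzelter2026} prove that it does for a fixed decoder, by combining the identifiability theorem for finite Gaussian mixtures, a matching of labels across subjects and the Lusin--Souslin theorem. We give a short, self-contained proof that uses none of the three. Its one tool is that a Gaussian factor can be cancelled from a convolution, which the original proof already needs for the observation noise. The proof gives the full theorem, and also allows tied class proportions and an unknown number of classes. A separate appendix proves the extension to a learned piecewise-affine decoder, which the original paper only sketches.
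\end{abstract}

\noindent\textbf{Keywords:} identifiability, latent class models, mixed-effects models, variational autoencoders, deconvolution

\paragraph*{Data and Code Availability}
No data or code are used.

\paragraph*{Institutional Review Board (IRB)}
The work is mathematical and involves no human subjects.

% ======================================================
\section{Introduction}
\label{sec:intro}
% ======================================================

A model that clusters health trajectories reports a curve and a prevalence for each class. These describe the cohort only if no other curves and prevalences produce the same distribution of observations. For the LCMM-VAE, whose latent prior is a mixture of linear mixed models, this is the main theorem of \citet{Letzelter2026}: with the decoder and the noise fixed, and under stated conditions, the latent parameters are unique up to the names of the classes.

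Two literatures offer a way to prove it. \emph{Mixture theory} views a latent trajectory as a draw from one of several Gaussian components. The original proof takes this view, so it must cite a theorem that recovers the components, and it then aligns their labels from one subject to the next. \emph{Deconvolution} views the same trajectory as a sum: a class term with finitely many values, plus an independent Gaussian term. The task is then to remove the Gaussian, and no component has to be treated individually.

We take the second view. The paper provides:
\begin{itemize}\itemsep1pt
\item \textbf{A simpler proof} of the full theorem, by three uses of one cancellation rule (Section~\ref{sec:ident}).
\item \textbf{Weaker hypotheses}, at no extra cost: class proportions may coincide, and the number of classes need not be known (Proposition~\ref{prop:obs}).
\item \textbf{The learned-decoder case}, whose proof \citet{Letzelter2026} leave to future work (Appendix~\ref{app:learned}). The main proof does not depend on it.
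\end{itemize}

% ======================================================
\section{Related Work}
\label{sec:rw}
% ======================================================

\paragraph{Finite Gaussian mixtures.}
Their identifiability is due to \citet{Teicher1963} on the line and to \citet{Yakowitz1968} in any dimension; \citet{Delon2020} include a full proof. A common covariance allows a shorter argument, written out for instance by \citet{Nguyen2026}. There, a limit identifies the covariance, a direction outside a finite union of hyperplanes orders the means, and the exponentials in the moment generating function are eliminated one at a time. The role of the design is studied by \citet{Hennig2000} for mixtures of regressions and by \citet{Wang2013} for the covariance of a linear mixed model.

\paragraph{Deconvolution.}
Dividing by a characteristic function with no zeros is the classical treatment of location mixtures with a known kernel \citep{Teicher1961}. An unknown Gaussian variance can also be identified, provided that the signal has no Gaussian factor of its own. This idea goes back at least to \citet{Reiersol1950}. \citet{Schwarz2010} use it on the line, and it appears more recently in \citet{Ritov2024} and \citet{Forre2026}. Our Lemma~\ref{lem:split} applies it to each projection of a finitely supported signal, and we claim no novelty for the idea.

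\paragraph{Identifiable VAEs.}
\citet{Khemakhem2020} remove the observation noise by the same division, and \citet{Ong2025} apply their theory to a mixed-model prior with one class. \citet{Kivva2022} identify a Gaussian-mixture prior and an injective piecewise-affine decoder up to an affine map.

\paragraph{Relation to prior work.}
The only earlier proof of the LCMM-VAE theorem that we know is the original one. The shortest way we know to fill in its mixture step from the literature is to insert the common-covariance argument above. Compared with that version, ours needs no limit, generic direction, elimination of components, label matching, pooled design or descriptive set theory. In their place come one subtraction of variances and one identity on compact sets. Our contribution is this reduction of the whole theorem to the cancellation rule. Appendix~\ref{app:compare} compares the three proofs step by step.

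% ======================================================
\section{The LCMM-VAE}
\label{sec:model}
% ======================================================

\paragraph{Problem formulation.}
Subject $i\in\{1,\dots,N\}$ has $n_i\ge1$ visits and known designs $X_{S,i}\in\R^{n_i\times S}$ and $X_{R,i}\in\R^{n_i\times R}$. Its latent states $Z_i\in\R^{n_i\times L}$ and markers $Y_i\in\R^{n_i\times K}$ have one row per visit. Random matrices are treated as vectors of their entries, and $\eqd$ denotes equality in law.

\paragraph{Generative model.}
In matrix form, the model of \citet{Letzelter2026} is
\begin{equation}\label{eq:model}
Z_i=\underbrace{X_{S,i}B^{(c_i)\top}}_{\text{class term }U_i}
   +\underbrace{X_{R,i}A_{R,i}^{\top}+\varepsilon_i}_{\text{Gaussian term }W_i},
\qquad
Y_i=F(Z_i)+\eta_i ,
\end{equation}
with $c_i$, $A_{R,i}$, $\varepsilon_i$ and $\eta_i$ independent. The class $c_i$ equals $g\in\{1,\dots,G\}$ with probability $\pi_g$, and $B^{(g)}=A_S+\Delta^{(g)}\in\R^{L\times S}$. The rows of $A_{R,i}\in\R^{L\times R}$ are independent, with laws $\Normal(0,D_l)$, $l=1,\dots,L$. The entries of $\varepsilon_i$ are independent standard normals. The map $F$ applies the decoder $f:\R^L\to\R^K$ to each row, and the rows of $\eta_i$ are independent $\Normal(0,\operatorname{diag}(\sigma_y^2))$.

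A parameter set is $\Theta=(G,\pi,A_S,\{\Delta^{(g)}\},\{D_l\})$, and a tilde marks the objects of a second one. We write $\Theta\sim\wt\Theta$ if the two are equal after a permutation of the class labels; in particular, $G=\wt G$.

% ======================================================
\section{Identifiability}
\label{sec:ident}
% ======================================================

\subsection{The Marginal Law in Latent Space}

For probability measures $\mu,\wt\mu$ on $\R^d$ and a Gaussian measure $\gamma$, possibly degenerate,
\begin{equation}\label{eq:cancel}
\mu*\gamma=\wt\mu*\gamma\quad\Longrightarrow\quad\mu=\wt\mu .
\end{equation}
Indeed, we may divide by the characteristic function of $\gamma$, which has no zeros, and a probability measure on $\R^d$ is determined by its characteristic function \citep[Section~29]{Billingsley1995}. This rule separates the two terms of $Z_i$ even though the covariance of $W_i$ is unknown.

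\begin{lemma}\label{lem:split}
Let $U,\wt U$ be random vectors in $\R^d$ with finitely many values. Let $W,\wt W$ be centred Gaussian vectors, independent of $U,\wt U$ respectively. If $U+W\eqd\wt U+\wt W$, then $W\eqd\wt W$ and $U\eqd\wt U$.
\end{lemma}

\begin{proof}
Fix any $u\in\R^d$. Let $\nu,\wt\nu$ be the laws of $u^\top U,u^\top\wt U$, and let $v,\wt v$ be the variances of $u^\top W,u^\top\wt W$. By symmetry, assume $v\le\wt v$. Cancelling $\Normal(0,v)$ from $\nu*\Normal(0,v)=\wt\nu*\Normal(0,\wt v)$ leaves
\[
\nu=\wt\nu*\Normal(0,\wt v-v).
\]
The left side has finite support, while the right side has a density if $\wt v>v$. Hence $v=\wt v$. As $u$ was arbitrary, $W\eqd\wt W$, and cancelling this common law gives $U\eqd\wt U$.
\end{proof}

\subsection{Identifiability of the Latent LCMM}

\begin{lemma}\label{lem:latent}
Assume that the designs and both parameter sets satisfy:
\begin{enumerate}\itemsep0pt
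\item[\textup{(C1)}] if $M$ is symmetric and $X_{R,i}MX_{R,i}^\top=0$ for all $i$, then $M=0$;
\item[\textup{(C2)}] every $\pi_g$ is positive;
\item[\textup{(C3)}] no two $\Delta^{(g)}$ are equal, and $X_{S,i_0}$ has rank $S$ for some subject $i_0$;
\item[\textup{(C4)}] $\sum_g\pi_g\Delta^{(g)}=0$.
\end{enumerate}
If $Z_i\eqd\wt Z_i$ for all $i$, then $\Theta\sim\wt\Theta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:split} gives $W_i\eqd\wt W_i$ and $U_i\eqd\wt U_i$ for all $i$.

\emph{Variance.} Column $l$ of $W_i$ has covariance $X_{R,i}D_lX_{R,i}^\top+I_{n_i}$, so $D_l=\wt D_l$ by (C1).

\emph{Classes.} Multiplying $U_{i_0}\eqd\wt U_{i_0}$ by a left inverse of $X_{S,i_0}$ gives $B^{(c_{i_0})}\eqd\wt B^{(\wt c_{i_0})}$. By (C2)--(C4), this common law has mean $A_S$ and exactly $G$ atoms $A_S+\Delta^{(g)}$, of masses $\pi_g$. The same description holds with tildes, so $\Theta\sim\wt\Theta$.
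\end{proof}

These are the four conditions of \citet{Letzelter2026}, except that their (C2) also requires the $\pi_g$ to be pairwise distinct.

\subsection{From the Latent Space to the Observations: Fixed Decoder}

In this subsection, $f$ and $\sigma_y^2$ are the same for both parameter sets. The original theorem is stated under the following assumption, with injectivity of the decoder as a sufficient condition.

\begin{assumption}\label{ass:decoder}
For each subject $i$ and any two parameter sets, $Y_i\eqd\wt Y_i$ implies $Z_i\eqd\wt Z_i$.
\end{assumption}

\begin{lemma}\label{lem:decoder}
Every continuous injective decoder satisfies Assumption~\ref{ass:decoder}.
\end{lemma}

\begin{proof}
Cancelling the law of $\eta_i$ gives $F(Z_i)\eqd F(\wt Z_i)$. For a compact box $C$, the set $F(C)$ is compact, hence Borel, and $F$ is injective, so
\begin{equation}\label{eq:box}
\Prob(Z_i\in C)=\Prob\bigl(F(Z_i)\in F(C)\bigr)
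=\Prob\bigl(F(\wt Z_i)\in F(C)\bigr)=\Prob(\wt Z_i\in C).
\end{equation}
Thus $Z_i$ and $\wt Z_i$ have the same distribution function.
\end{proof}

\begin{proposition}[Main theorem]\label{prop:obs}
Suppose that Assumption~\ref{ass:decoder} holds, at least for the parameter sets satisfying \textup{(C1)--(C4)}; a continuous injective $f$ suffices. If two such parameter sets give $Y_i\eqd\wt Y_i$ for all $i$, then $\Theta\sim\wt\Theta$.
\end{proposition}

\begin{proof}
The assumption gives $Z_i\eqd\wt Z_i$ for all $i$, and Lemma~\ref{lem:latent} applies.
\end{proof}

This completes the proof of the theorem of \citet{Letzelter2026}, which is the case of a known $G$ and pairwise distinct $\pi_g$.

\begin{remark}[Balanced classes]\label{rem:balanced}
The original proof uses distinct proportions to carry the labels from $i_0$ to the other subjects, and for balanced classes its authors suggest extra conditions on the designs. Neither is needed, because subject $i_0$ alone determines the classes. Omitting the transfer also avoids a difficulty: components can merge at other subjects. If $\pi=(1/6,1/3,1/2)$ and a subject's design merges only the first two classes, that subject has two components of weight $1/2$, which their weights cannot tell apart.
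\end{remark}

\begin{remark}[What the cancellation rule costs]\label{rem:moments}
The use of characteristic functions does not conceal a mixture theorem, since Lemma~\ref{lem:split} can be proved with polynomials alone. For Gaussian $W$, the map $p\mapsto\E\,p(\cdot+W)$ changes only the lower-degree terms of $p$, so it is a bijection on polynomials of degree at most $m$. Hence \eqref{eq:cancel} also holds with equality of moments up to order $m$ in place of equality of laws. Moreover, a law with $k$ distinct support points $a_1,\dots,a_k$ is determined, among all laws, by its moments up to order $2k$. The mean of $\prod_j\|x-a_j\|^2$ is zero, which fixes the support, and the mean of $\prod_{j\ne g}\|x-a_j\|^2$ gives the mass at $a_g$. Apply this after each of the two cancellations in Lemma~\ref{lem:split}. It follows that Lemma~\ref{lem:latent} needs only the latent moments up to order $2\max(G,\wt G)$. On the line, this moment count is classical \citep{Lindsay1989}.
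\end{remark}

% ======================================================
\section{Discussion}
\label{sec:discussion}
% ======================================================

The argument is short because all classes share the same random-effect covariances. The latent law is then a single convolution, whose Gaussian factor carries the $D_l$ and whose discrete factor carries every other parameter. The general theory of Gaussian mixtures has to separate components of different shapes, a situation that never arises in this model.

\paragraph{Limitations.}
Class-specific covariances would break this factorisation and are not covered. As in the original result, Lemma~\ref{lem:decoder} concerns the law of all $K$ markers, without a missingness mask. Finally, once ties are allowed, a full-rank pooled design cannot replace the full-rank subject in (C3). Take $L=1$, $R=0$ and two subjects seen once each, at design rows $(1,0)$ and $(0,1)$. Balanced classes with coefficients $\pm(1,1)$ then give the same laws as balanced classes with coefficients $\pm(1,-1)$. This is the kind of failure studied by \citet{Hennig2000}.

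% ======================================================
\section{Conclusion}
\label{sec:conclusion}
% ======================================================

Identifiability of the LCMM-VAE follows from cancelling a Gaussian three times: to remove the observation noise, to compare variances along a direction, and to isolate the class term. The classes are then the atoms of one finitely supported law. In particular, the guarantee holds for balanced cohorts with no further condition on the visit schedules.

\appendix

% ======================================================
\section{Learned Decoder}
\label{app:learned}
% ======================================================

\citet{Letzelter2026} expect their theorem to hold for an unknown injective piecewise-affine decoder, up to one affine map of the latent space, and they outline a route through \citet{Kivva2022}. We complete it here. The affine map is found at a single visit, so it is automatically common to all visits and subjects.

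Call a map on $\R^L$ \emph{piecewise affine} if it is affine on each of finitely many closed convex polyhedra that cover $\R^L$. Such maps are continuous, and they include ReLU and LeakyReLU networks. For Gaussian mixtures, the next lemma is Theorem~3.2(c) of \citet{Kivva2022}, and the use of analytic continuation is theirs. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:affine}
Let $z,\wt z$ be random vectors in $\R^L$ with finite second moments and positive real-analytic densities $p,\wt p$. Let $f,\wt f:\R^L\to\R^K$ be injective and piecewise affine. If $f(z)\eqd\wt f(\wt z)$, then $f=\wt f\circ h$ for an invertible affine map $h$.
\end{lemma}

\begin{proof}
After a linear change of coordinates in each latent space, we may assume that $z$ and $\wt z$ have covariance $I_L$.

\emph{The map $h$.} The image of $f$ is a finite union of polyhedra, hence closed. As $p>0$ and $f$ is continuous, this image is the support of the law of $f(z)$. So $f$ and $\wt f$ have the same image, and $h=\wt f^{-1}\circ f$ is a bijection of $\R^L$. It is piecewise affine, with pieces $P\cap f^{-1}(\wt f(Q))$, where $P$ and $Q$ range over the pieces of $f$ and $\wt f$. Pieces with empty interior can be discarded, because the union of the others is closed and dense. Since $\wt f(h(z))\eqd\wt f(\wt z)$, the argument of \eqref{eq:box} gives $h(z)\eqd\wt z$.

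\emph{Each piece is moved rigidly.} On a piece, $h(x)=Hx+b$, with $H$ invertible because $h$ is injective. Changing variables gives $p(x)=|\det H|\,\wt p(Hx+b)$ in the interior of the piece. Both sides are real-analytic, so they agree on all of $\R^L$. Thus $Hz+b\eqd\wt z$, and comparing covariances gives $HH^\top=I_L$.

\emph{The whole space is moved rigidly.} A segment splits into finitely many subsegments, each lying in one piece. The triangle inequality then gives $\|h(x)-h(x')\|\le\|x-x'\|$. By symmetry the same holds for $h^{-1}$, so $h$ is a Euclidean isometry, and is therefore affine.
\end{proof}

\begin{proposition}\label{prop:learned}
Let two models satisfy \textup{(C1)--(C4)}, with the same $\sigma_y^2$ and with injective piecewise-affine decoders $f,\wt f$. Assume that the design has an intercept: for some $e\in\R^S$, $X_{S,i}e=\mathbf 1$ for all $i$. If $Y_i\eqd\wt Y_i$ for all $i$, then $f=\wt f\circ h$ for an invertible affine map $h(x)=Hx+b$. Moreover $G=\wt G$ and, after relabelling:
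\begin{enumerate}\itemsep0pt
\item[\textup{(a)}] $\wt\pi_g=\pi_g$, $\wt A_S=HA_S+be^\top$ and $\wt\Delta^{(g)}=H\Delta^{(g)}$;
\item[\textup{(b)}] the decoded class trajectories agree: $\wt f(\wt B^{(g)}x)=f(B^{(g)}x)$ whenever $e^\top x=1$;
\item[\textup{(c)}] $(c_i,Y_i)\eqd(\wt c_i,\wt Y_i)$, so the posterior class probabilities agree;
\item[\textup{(d)}] the $\wt D_l$ are determined by $H$ and the $D_l$. If some $n_i>R$, then $H$ is orthogonal and $\wt D_l=\sum_mH_{lm}^2D_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Cancelling the noise gives $F(Z_i)\eqd\wt F(\wt Z_i)$. One row of $Z_i$ or $\wt Z_i$ follows a finite mixture of non-degenerate Gaussians, so Lemma~\ref{lem:affine} at any one visit supplies $h$. Applying \eqref{eq:box} to $\wt F$ yields, for all $i$,
\[
\wt Z_i\eqd Z_iH^\top+\mathbf 1b^\top
=X_{S,i}\bigl(HB^{(c_i)}+be^\top\bigr)^\top+W_iH^\top .
\]
By Lemma~\ref{lem:split}, $\wt W_i\eqd W_iH^\top$ and the class terms agree in law. A left inverse of $X_{S,i_0}$ then gives $\wt B^{(\wt c_{i_0})}\eqd HB^{(c_{i_0})}+be^\top$.

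\emph{Classes.} The matrices $HB^{(g)}+be^\top$ are distinct, so comparing atoms, masses and means gives $G=\wt G$ and (a). If $e^\top x=1$, then $\wt B^{(g)}x=h(B^{(g)}x)$, which is (b). Together with $\wt W_i\eqd W_iH^\top$, (a) shows that the displayed equality in law also holds conditionally on the class. Decoding and adding the noise gives (c).

\emph{Variance.} The covariance of column $l$ in $\wt W_i\eqd W_iH^\top$ is
\[
X_{R,i}\wt D_lX_{R,i}^\top+I_{n_i}=\sum_mH_{lm}^2\bigl(X_{R,i}D_mX_{R,i}^\top+I_{n_i}\bigr),
\]
which determines $\wt D_l$ by (C1). If $n_i>R$, take a unit vector $u$ with $X_{R,i}^\top u=0$. Then $W_i^\top u$ and $\wt W_i^\top u$ are both $\Normal(0,I_L)$, and $\wt W_i^\top u\eqd HW_i^\top u$, so $HH^\top=I_L$. The identity matrices in the last display now cancel, and (C1) gives (d).
\end{proof}

Proposition~\ref{prop:learned} has the hypotheses proposed by \citet{Letzelter2026}. It does not cover their fitted networks, which use ELU activations and learn $\sigma_y^2$.

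% ======================================================
\section{Related Proofs}
\label{app:compare}
% ======================================================

Table~\ref{tab:compare} lists what each proof of the fixed-decoder theorem uses. The middle column is the original proof with its mixture citation replaced by the common-covariance argument of \citet{Nguyen2026}.

\begin{table}[h]
\centering
\caption{\textbf{Steps used by each proof}. \checkmark: used; $\circ$: inside the cited mixture theorem; --: not used.}
\label{tab:compare}
\medskip
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Step & Original & Original, mixture step proved & Section~\ref{sec:ident} \\
\midrule
Gaussian cancellation \eqref{eq:cancel} & \checkmark & \checkmark & \checkmark \\
Subtracting two variances & -- & -- & \checkmark \\
Compactness of the image of a box & -- & -- & \checkmark \\
\midrule
Identifiability of general Gaussian mixtures & \checkmark & -- & -- \\
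Limits at infinity & $\circ$ & \checkmark & -- \\
Choice of a generic direction & $\circ$ & \checkmark & -- \\
Elimination of components one at a time & $\circ$ & \checkmark & -- \\
Label matching by distinct proportions & \checkmark & \checkmark & -- \\
Rank of the pooled Kronecker design & \checkmark & \checkmark & -- \\
Lusin--Souslin theorem & \checkmark & \checkmark & -- \\
\bottomrule
\end{tabular}
\end{table}

\end{document}
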